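\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rd}{\mathbb{R}^d}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Val}{Val}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\hash}{hash}
\DeclareMathOperator{\av}{av}

\title{Sharp rate of the mean field limit for high-dimensional first-order control systems with major agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study a first-order system formed by one major agent and $N$ cooperating minor agents, who observe the major agent's control as it is played. This control is either chosen by an opponent or random. The dynamics is separated, affine in the major agent's control, and smooth in the state and the distribution of the minor agents. The payoff is smooth, and no convexity is imposed on it. Let the initial states be sampled independently from a compactly supported distribution lying in a $k$-dimensional affine subspace. We prove that the optimal payoff of the minor agents converges to its mean field limit with mean error $O(N^{-2/k})$, for $k\geq 7$ against an opponent and for $k\geq 5$ against a random control. This order is exact. We construct a linear-quadratic game, with a nonconvex compact control set and state dimension $k+4$, in which every placement of $N$ agents in the support of the initial distribution gives an error of at least $cN^{-2/k}$. The same exponent occurs for a control-affine $C^\infty$ system of dimension $k+6$ whose control set is a cube.

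\medskip
\noindent\textbf{MSC Classification:} 49N80, 49N70, 91A23, 93A16.
\end{abstract}

\section{Introduction}

A mean field type control system is used in place of a large finite one, so one needs to know the error of this replacement. Convergence of the optimal values holds in great generality~\cite{CLOS,Lacker}, and its rate has been studied intensively since~\cite{CDJS}. With a nondegenerate individual noise and no common noise, data that are regular in a negative Sobolev norm give the rate $N^{-1/2}$~\cite{DDJ}. For costs that are only Lipschitz in the Wasserstein metric, the optimal rate in dimension $d\geq 3$ is $N^{-1/d}$, both with a nondegenerate individual noise~\cite{Munoz} and without individual noise~\cite{CDJM}. It is observed in~\cite{CDJM} that, when the noise degenerates, the value function does not inherit the Sobolev regularity of the data. Dimension-free rates for smooth degenerate problems are obtained in~\cite{BEHZ} when all agents apply the same action.

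Our starting point is the paper of Averboukh~\cite{Averboukh}, which follows~\cite{FPR} in coupling a crowd of minor agents with one major agent. It proves existence, uniqueness and qualitative stability of the motion of the limiting system, and it solves a Stackelberg game where the major agent's control is announced in advance. Here the minor agents learn this control only as time goes on. If it is chosen by an opponent, we obtain a zero-sum game in nonanticipative strategies (see~\cite{EK} and, for the mean field setting,~\cite{CP}). If it is random, it acts as a common noise. Rates for a different model, with noncooperative followers, are given in~\cite{BHWY}.

We compare the value of the $N$-agent problem with the mean field value at the initial distribution $m_0$. The estimates in~\cite{BEHZ,CDJS,CDJM,DDJ,Munoz} compare it with the mean field value at the empirical measure, so they leave out the error of sampling $m_0$. That error is usually handled by stability in the Wasserstein metric (see, e.g.,~\cite{LP}). This gives $N^{-1/k}$ when $m_0$ has dimension $k\geq3$.

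The main result of the paper is that, for smooth first-order systems of the form described in Section~\ref{sect:system}, the exact order of the total error is $N^{-2/k}$. This holds for $k\geq 7$ against an opponent and for $k\geq 5$ against a random control. The upper bound comes from a second-order stability estimate for the value. The lower bound holds in one fixed linear-quadratic game with a compact control set, for every $N$ and every placement of the agents in the support of $m_0$. Thus smoothness doubles the Wasserstein exponent, and neither further smoothness nor a better choice of the initial points improves it again. The examples use a few auxiliary coordinates, so sharpness refers to the dimension $k$ of the initial distribution and not to the dimension of the state space.

Two groups of ideas are borrowed. The upper bound uses a barycentric transport cost in the sense of~\cite{GRST}, which we estimate through the entropy of convex potentials, as is done for the quadratic cost in~\cite{CRLVP}. The lower bound adapts tools from computer science: hash trees~\cite{Merkle,NY}, including trees whose nodes carry masses~\cite{HR}, universal hashing~\cite{CW}, and the round-by-round reduction of claims used in the sum-check protocol~\cite{LFKN}. We realize such a protocol by a smooth control system on a fixed time interval.

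Section~\ref{sect:notation} collects the notation, and Section~\ref{sect:system} defines the game. The results are stated in Section~\ref{sect:main}. The stability estimate and the upper bound are proved in Section~\ref{sect:upper}. Section~\ref{sect:protocol} describes the protocol, and Section~\ref{sect:examples} turns it into the two examples. The Appendix contains the estimate of the transport cost.

\section{General notation}\label{sect:notation}

\begin{itemize}
\item $\mathcal{P}(X)$ is the set of Borel probabilities on $X$, $h\sharp m$ is the push-forward of $m$ by $h$, and $\lambda$ is the Lebesgue measure. For $\mathbf{x}=(x_1,\ldots,x_N)\in(\rd)^N$, we put $m_{\mathbf{x}}\triangleq N^{-1}\sum_i\delta_{x_i}$.

\item We fix $s>d/2+2$ and denote by $\|\cdot\|_{-s}$ the norm of the Sobolev space $H^{-s}=H^{-s}(\rd)$. By the Fourier transform, the map $x\mapsto\delta_x\in H^{-s}$ is bounded and has bounded derivatives of orders one and two. In particular, $\|m-m'\|_{-s}\leq CW_1(m,m')$, where $W_1$ is the Wasserstein metric.

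\item $\mathcal{H}$ is the Hilbert space $L^2([0,T],\lambda+\delta_T;H^{-s})$. Flows of probabilities are regarded as its elements.

\item $U$ is a metric compact. The set $\mathcal{U}$ of relaxed controls consists of the measures on $[0,T]\times U$ with first marginal $\lambda$. It carries the narrow topology.

\item $V$ is a convex compact subset of a Euclidean space. The set $\mathcal{V}$ of measurable functions $v:[0,T]\to V$, taken up to null sets, carries the metric
\[\mathbf{d}(v,v')\triangleq\max_{t\in[0,T]}\Big|\int_0^t(v(\tau)-v'(\tau))d\tau\Big|.\]

\item For compactly supported $m',m\in\mathcal{P}(\rd)$, let $\Pi(m',m)$ be the set of plans between them. Put
\[\mathbf{D}(m',m)\triangleq\inf_{\pi\in\Pi(m',m)}\bigg\{\int\Big|\int(x-x')\pi(dx|x')\Big|m'(dx')+\int|x-x'|^2\pi(d(x',x))\bigg\}.\]
This quantity is not symmetric. Its first term vanishes for martingale plans.

\item The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $N$, on the controls or on the strategies.
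\end{itemize}

\section{Game between the major agent and the minor agents}\label{sect:system}

The state $x\in\rd$ of a minor agent and the state $y\in\mathbb{R}^{d'}$ of the major agent satisfy
\begin{align}
\dot x(t)&=f_I(t,x(t),m(t),y(t),u(t))+F(t,x(t),m(t),y(t))v(t),\label{system:minor}\\
\dot y(t)&=g_I(t,y(t),m(t))+G(t,y(t),m(t))v(t),\qquad y(0)=y_0.\label{system:major}
\end{align}
Here $t\in[0,T]$, $m(t)$ is the distribution of the minor agents, $u(t)\in U$ and $v(t)\in V$. The minor agents wish to maximize $\sigma(m(T),y(T))$. Running payoffs are included by adding a coordinate. We assume the following.
\begin{itemize}
\item[(H1)] The functions $f_I,F,g_I,G,\sigma$ are bounded and continuous. They are Lipschitz in $(t,x,m,y)$, uniformly in $u$, where measures are compared in $\|\cdot\|_{-s}$.
\item[(H2)] The derivatives $D_xf_I$ and $D_xF$ exist and are Lipschitz in $x$, uniformly in the other variables.
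\end{itemize}
For instance, (H1) allows dependence on $m$ through convolutions with kernels from $H^s$ and through moments $\int\phi\,dm$ with $\phi\in H^s$.

Given a triple $e=(m(\cdot),y(\cdot),v)$, let $X_e(\cdot,x_0,\xi)$ be the solution of~\eqref{system:minor} that starts at $x_0$ and uses the relaxed control $\xi\in\mathcal{U}$. Let $\alpha\in\mathcal{P}(\rd\times\mathcal{U})$ have a compactly supported first marginal. The \emph{motion} generated by $\alpha$ and $v$ is the pair $(m(\cdot),y(\cdot))$ for which~\eqref{system:major} holds and
\[m(t)=X_e(t,\cdot,\cdot)\sharp\alpha,\qquad t\in[0,T].\]
The coefficients are bounded and Lipschitz with respect to $W_1$, so the motion exists and is unique~\cite[Section~4]{Averboukh}. If $\alpha=N^{-1}\sum_i\delta_{(x_i,\xi_i)}$, it is the motion of the $N$-agent system with $m(t)$ equal to the empirical measure.

\begin{definition}
A Borel map $\beta:\mathcal{V}\to\mathcal{U}$ is \emph{nonanticipative} if $\beta(v)$ and $\beta(v')$ coincide on $[0,t]\times U$ whenever $v=v'$ a.e.\ on $[0,t]$.

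An \emph{$N$-agent strategy} is a tuple $\beta=(\beta_1,\ldots,\beta_N)$ of nonanticipative maps. For initial states $\mathbf{x}$, it defines $\alpha[v]\triangleq N^{-1}\sum_i\delta_{(x_i,\beta_i(v))}$.

A \emph{mean field strategy} is a Borel map $\beta:\rd\times[0,1]\times\mathcal{V}\to\mathcal{U}$ that is nonanticipative in the last variable. For an initial distribution $m_0$, it defines $\alpha[v]$ as the law of $(x_0,\beta(x_0,\omega,v))$ under $m_0\otimes\lambda$.
\end{definition}

The label $\omega$ lets agents with the same initial state act differently. In both cases, let $\Sigma(\beta,v)$ be the payoff on the motion generated by $\alpha[v]$ and $v$. The \emph{guaranteed value} and, for $P\in\mathcal{P}(\mathcal{V})$, the \emph{averaged value} are
\[\Val(m_0)\triangleq\sup_\beta\inf_{v\in\mathcal{V}}\Sigma(\beta,v),\qquad \Val_P(m_0)\triangleq\sup_\beta\int_{\mathcal{V}}\Sigma(\beta,v)P(dv).\]
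The same formulas with $N$-agent strategies define $\Val^N(\mathbf{x})$ and $\Val^N_P(\mathbf{x})$. Since $\omega$ can be used to choose uniformly among the indices $i$ with $x_i=x_0$, we have
\begin{equation}\label{ineq:lift}
\Val^N(\mathbf{x})\leq\Val(m_{\mathbf{x}}),\qquad \Val^N_P(\mathbf{x})\leq\Val_P(m_{\mathbf{x}}).
\end{equation}

\section{Main results}\label{sect:main}

The first statement is a second-order stability estimate with respect to the initial distribution.

\begin{theorem}\label{th:stability}
Assume (H1), (H2). There is a constant $C$ such that, for all compactly supported $m_0',m_0\in\mathcal{P}(\rd)$ and all $P\in\mathcal{P}(\mathcal{V})$,
\[\Val(m_0')\leq\Val(m_0)+C\mathbf{D}(m_0',m_0),\qquad \Val_P(m_0')\leq\Val_P(m_0)+C\mathbf{D}(m_0',m_0).\]
\end{theorem}

To state the rate, set
\[\mathscr{R}_k(N)\triangleq\begin{cases}N^{-1/2},&k\leq3,\\ N^{-1/2}\ln N,&k=4,\\ N^{-2/k},&k\geq5.\end{cases}\]

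\begin{theorem}\label{th:upper}
Assume (H1), (H2). Let $m_0$ have compact support contained in a $k$-dimensional affine subspace of $\rd$. Let $\mathbf{X}=(X_1,\ldots,X_N)$ be independent samples from $m_0$, $N\geq2$. Then, for every $P\in\mathcal{P}(\mathcal{V})$,
\begin{align*}
\E|\Val^N(\mathbf{X})-\Val(m_0)|&\leq C\mathscr{R}_k(N)+C(N^{-1}\ln N)^{1/3},\\
\E|\Val^N_P(\mathbf{X})-\Val_P(m_0)|&\leq C\mathscr{R}_k(N).
\end{align*}
In particular, the first error is $O(N^{-2/k})$ for $k\geq7$, and the second is $O(N^{-2/k})$ for $k\geq5$.
\end{theorem}

In the next two theorems, $T=2$, $d'=1$, $y_0=0$, $V=[0,1]$, and $m_*$ is the uniform distribution on the cube $\mathbb{Q}_k\triangleq[0,1]^k\times\{0\}\subset\rd$. The last coordinate of a minor agent accumulates its running loss, and $\sigma$ is minus the mean of this coordinate. The agents interact only through the mean of their states. All motions that start from $\mathbb{Q}_k$ stay in a bounded set. After a smooth cutoff outside this set, applied also to the integrands of the means, both systems satisfy (H1) and (H2). The probability $P_*\in\mathcal{P}(\mathcal{V})$ is defined in Subsection~\ref{subsect:realization}.

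\begin{theorem}\label{th:lower}
For every $k\geq1$, there is a system with $d=k+4$ and a compact set $U$ in a Euclidean space that has the following properties.
\begin{itemize}
\item The velocities of $y$ and of the first $d-1$ coordinates of $x$ are linear in the controls. The running loss is a polynomial of degree two in $x$, the mean of $x$, $y$ and $u$. All coefficients are $C^\infty$ functions of time.
\item $\Val(m_*)=\Val_{P_*}(m_*)=0$.
\item For every $N\geq1$ and every $\mathbf{x}\in(\mathbb{Q}_k)^N$,
\[\Val^N_{P_*}(\mathbf{x})\geq\Val^N(\mathbf{x})\geq cN^{-2/k}.\]
\end{itemize}
\end{theorem}

Theorems~\ref{th:upper} and~\ref{th:lower} show that the order $N^{-2/k}$ is exact for the guaranteed value when $k\geq7$ and for the averaged value when $k\geq5$. For the guaranteed value with $k=6$, the two bounds differ by a power of $\ln N$. For $k\leq5$, we do not determine its optimal exponent.

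The set $U$ in Theorem~\ref{th:lower} is nonconvex and has a complicated shape. The exponent does not depend on this feature.

\begin{theorem}\label{th:smooth}
For every $k\geq1$, there is a system with $d=k+6$ and $U=[-3,3]^5$, affine in both controls and with $C^\infty$ coefficients, such that $\Val(m_*)=\Val_{P_*}(m_*)=0$ and
\[\Val^N_{P_*}(\mathbf{x})\geq\Val^N(\mathbf{x})\geq cN^{-2/k}\exp\big(-C(\ln N)^{2/3}\big)\]
for every $N\geq1$ and every $\mathbf{x}\in(\mathbb{Q}_k)^N$.
\end{theorem}

\section{Stability analysis and the upper bound}\label{sect:upper}

\subsection{Key estimate}

Let $e=(m(\cdot),y(\cdot),v)$, where $(m(\cdot),y(\cdot))$ is the motion generated by $\alpha$ and $v$. Define
\[\Psi_e(x_0,\xi)\triangleq\big(t\mapsto\delta_{X_e(t,x_0,\xi)}\big)\in\mathcal{H}.\]
This map is bounded and continuous, and $m(\cdot)=\int\Psi_e\,d\alpha$. By (H1), (H2) and the variational equation, $x_0\mapsto X_e(t,x_0,\xi)$ has a bounded Lipschitz derivative, uniformly in $t$, $\xi$ and $e$. Hence $\|D_x\Psi_e\|\leq C$ and
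\begin{equation}\label{ineq:Taylor}
\|\Psi_e(x,\xi)-\Psi_e(x',\xi)-D_x\Psi_e(x',\xi)(x-x')\|_{\mathcal{H}}\leq C|x-x'|^2.
\end{equation}

\begin{lemma}\label{lm:key}
If $(\hat m(\cdot),\hat y(\cdot))$ is the motion generated by $\hat\alpha$ and $\hat v$, then
\[\|\hat m(T)-m(T)\|_{-s}+|\hat y(T)-y(T)|\leq C\Big\|\int\Psi_e\,d(\hat\alpha-\alpha)\Big\|_{\mathcal{H}}+C\mathbf{d}(v,\hat v).\]
\end{lemma}

\begin{proof}
Put $\hat e\triangleq(\hat m(\cdot),\hat y(\cdot),\hat v)$ and
\[\phi(t)\triangleq\|\hat m(t)-m(t)\|_{-s}+|\hat y(t)-y(t)|.\]
All velocities are bounded, so the function $\tau\mapsto F(\tau,X_e(\tau,x_0,\xi),m(\tau),y(\tau))$ is Lipschitz with a uniform constant. Integration by parts shows that its integral against $\hat v-v$ over $[0,t]$ has norm at most $C\mathbf{d}(v,\hat v)$. The same is true for $G$. Gronwall's inequality then gives
\[|X_{\hat e}(t,x_0,\xi)-X_e(t,x_0,\xi)|+|\hat y(t)-y(t)|\leq C\int_0^t\phi(\tau)d\tau+C\mathbf{d}(v,\hat v).\]
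Set $\tilde m(t)\triangleq X_e(t,\cdot,\cdot)\sharp\hat\alpha$. Integrating with respect to $\hat\alpha$ and using the Lipschitz continuity of $x\mapsto\delta_x$, we obtain
\[\phi(t)\leq\|\tilde m(t)-m(t)\|_{-s}+C\int_0^t\phi(\tau)d\tau+C\mathbf{d}(v,\hat v).\]
A second application of Gronwall's inequality yields $\phi(T)\leq C\|\tilde m-m\|_{\mathcal{H}}+C\mathbf{d}(v,\hat v)$. Finally, $\tilde m-m=\int\Psi_e\,d(\hat\alpha-\alpha)$.
\end{proof}

The lemma shows that the payoff is continuous in $(\alpha,v)$, so $\Sigma(\beta,\cdot)$ is Borel. It also shows that $\Val^N$ and $\Val^N_P$ are Lipschitz in $\mathbf{x}$. Thus all integrals in the statements are well defined.

\subsection{Change of the initial distribution}

\begin{proof}[Proof of Theorem~\ref{th:stability}]
Fix a mean field strategy $\beta'$ and a plan $\pi\in\Pi(m_0',m_0)$. There is a Borel map $(x,\omega)\mapsto(x',\omega')$ such that, under $m_0\otimes\lambda$, the pair $(x',x)$ has law $\pi$, while $\omega'$ is uniform on $[0,1]$ and independent of this pair. Put
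\[\beta(x,\omega,v)\triangleq\beta'(x',\omega',v).\]
This is a mean field strategy.

Fix $v$. Let $\alpha'$ correspond to $(m_0',\beta',v)$ and $\alpha$ to $(m_0,\beta,v)$. Let $e$ be the triple generated by $\alpha'$ and $v$. With $\xi\triangleq\beta'(x',\omega',v)$, we have
\[\int\Psi_e\,d(\alpha-\alpha')=\E\big[\Psi_e(x,\xi)-\Psi_e(x',\xi)\big].\]
Conditionally on $(x',\omega')$, the control $\xi$ is fixed and $x$ has law $\pi(\cdot|x')$. By~\eqref{ineq:Taylor}, the norm of the right-hand side is at most
\[C\,\E\big|\E[x-x'\,|\,x']\big|+C\,\E|x-x'|^2.\]
By Lemma~\ref{lm:key}, the two payoffs differ by at most a constant multiple of this quantity, for every $v$. It remains to take the infimum or the average over $v$, and then to optimize over $\pi$ and $\beta'$.
\end{proof}

\subsection{Passage to finitely many agents}

An opponent may adapt the control to the sample. For this reason, the minor agents first round it to one of finitely many controls.

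\begin{proposition}\label{prop:sampling}
Under the assumptions of Theorem~\ref{th:upper},
\[\E\Val^N_P(\mathbf{X})\geq\Val_P(m_0)-CN^{-1/2},\qquad \E\Val^N(\mathbf{X})\geq\Val(m_0)-C(N^{-1}\ln N)^{1/3}.\]
\end{proposition}

\begin{proof}
Fix a mean field strategy $\beta$. Let $\omega_1,\ldots,\omega_N$ be independent uniform labels, independent of $\mathbf{X}$. For $v\in\mathcal{V}$, let $e$ be the triple generated by $\alpha[v]$ and $v$, and put
\[Z(v)\triangleq\Big\|\frac1N\sum_{i=1}^N\Psi_e\big(X_i,\beta(X_i,\omega_i,v)\big)-\int\Psi_e\,d\alpha[v]\Big\|_{\mathcal{H}}.\]
The summands are independent bounded vectors in a Hilbert space, and the integral is their mean. Hence $\E Z(v)\leq CN^{-1/2}$.

For each realization, the maps $\beta(X_i,\omega_i,\cdot)$ form an $N$-agent strategy. By Lemma~\ref{lm:key}, its payoff is at least $\Sigma(\beta,v)-CZ(v)$. Integration with respect to $P$ and the expectation give the first inequality.

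For the second one, split $[0,T]$ into $n\geq2$ equal intervals and choose a $1/n$-net of $V$ whose size is polynomial in $n$. Define $Qv\in\mathcal{V}$ as follows. On the first interval, it equals a fixed point of the net. On every other interval, it equals the point of the net nearest to the average of $v$ over the preceding interval, with ties broken in a fixed order. The map $Q$ is Borel and nonanticipative, and $\mathbf{d}(v,Qv)\leq C/n$. Its range $\mathcal{V}_n$ satisfies $\ln|\mathcal{V}_n|\leq Cn\ln n$.

Let agent $i$ use the map $v\mapsto\beta(X_i,\omega_i,Qv)$. We compare the resulting motion under $v$ with the mean field motion under $Qv$. Lemma~\ref{lm:key} gives
\[\Val^N(\mathbf{X})\geq\inf_{v\in\mathcal{V}}\Sigma(\beta,v)-C\max_{v\in\mathcal{V}_n}Z(v)-C/n.\]
A change of one pair $(X_i,\omega_i)$ changes $Z(v)$ by at most $C/N$. By the bounded differences inequality~\cite[Chapter~2]{Wainwright}, $\mathbb{P}(Z(v)\geq\E Z(v)+t)\leq e^{-cNt^2}$. A union bound yields
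\[\E\max_{v\in\mathcal{V}_n}Z(v)\leq C(N^{-1}n\ln n)^{1/2}.\]
We finish by taking $n$ of order $(N/\ln N)^{1/3}$ and optimizing over $\beta$.
\end{proof}

\subsection{Proof of the upper bound}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $Y\triangleq\Val^N(\mathbf{X})-\Val(m_0)$. By~\eqref{ineq:lift} and Theorem~\ref{th:stability}, its positive part satisfies $Y^+\leq C\mathbf{D}(m_{\mathbf{X}},m_0)$. Proposition~\ref{A:prop} gives $\E Y^+\leq C\mathscr{R}_k(N)$. Since $\E|Y|=2\E Y^+-\E Y$, the first estimate follows from Proposition~\ref{prop:sampling}. The averaged value is treated in the same way.
\end{proof}

\section{Verification of a small support}\label{sect:protocol}

Divide $\mathbb{Q}_k$ into cubes with side $2^{-n}$, where $2^{kn}\geq 8N$. Then $N$ agents occupy at most one eighth of these cubes, whereas $m_*$ occupies all of them. In the examples, the crowd is offered a reward of about $4^{-n}$ for demonstrating that it occupies few cubes.

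To do so, the agents compute the occupied fraction along a binary tree, from the leaves to the root. Each agent displays only the nodes on its own path. The moves of the major agent force almost all successful agents to use the same tree.

\subsection{A discrete protocol}

Let $J\geq2$ be an integer, and let $q$ be a prime with $J^4\leq q\leq2J^4$. A \emph{message} is a tuple $z=(\mu^0,\mu^1,h^0,h^1)\in\{0,\ldots,q-1\}^4$. For $r\in\{0,\ldots,q-1\}$, put
\[\av(z)\triangleq\Big\lceil\frac{\mu^0+\mu^1}{2}\Big\rceil,\qquad \hash(z,r)\triangleq(\mu^0+\mu^1r+h^0r^2+h^1r^3)\bmod q.\]
Two distinct messages have the same hash for at most three values of $r$.

Each agent has an \emph{address} $b=(b_1,\ldots,b_J)\in\{0,1\}^J$. In round $j=1,\ldots,J$, it displays a message $z_j=(\mu_j^0,\mu_j^1,h_j^0,h_j^1)$. After that, a common \emph{challenge} $r_j$ is revealed. The rules are as follows.
\begin{itemize}
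\item Rule $1$ requires $\mu_1^{b_1}=q-1$.
\item Rule $j$, for $2\leq j\leq J$, requires $\mu_j^{b_j}=\av(z_{j-1})$ and $h_j^{b_j}=\hash(z_{j-1},r_{j-1})$.
\item Rule $J$ also requires $\av(z_J)\leq(q-1)/4$ and $z_J=z^*$, where $z^*$ is a message common to all agents.
\end{itemize}
An agent \emph{passes} if it obeys all the rules.

\begin{lemma}\label{lm:complete}
Let $S\subset\{0,1\}^J$ and $|S|\leq2^J/8$. There are messages $z_j$, depending only on $S$, the address and $r_1,\ldots,r_{j-1}$, with the following property. For all challenges, $z_J$ does not depend on the address, and every agent with address in $S$ passes with $z^*=z_J$.
\end{lemma}

\begin{proof}
The message $z_j$ will depend on the address only through $(b_{j+1},\ldots,b_J)$. For $i=0,1$, put $\mu_1^i\triangleq(q-1)\mathbf{1}_S(i,b_2,\ldots,b_J)$ and $h_1^i\triangleq0$. For $j\geq2$, put
\[\mu_j^i\triangleq\av\big(z_{j-1}(i,b_{j+1},\ldots,b_J)\big),\qquad h_j^i\triangleq\hash\big(z_{j-1}(i,b_{j+1},\ldots,b_J),r_{j-1}\big).\]
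All equalities in the rules hold for $b\in S$. Each rounding adds at most $1/2$, so
\[\av(z_J)\leq(q-1)2^{-J}|S|+J/2\leq(q-1)/4.\qedhere\]
\end{proof}

\begin{lemma}\label{lm:sound}
Let the agents form a probability space $(\Omega,\nu)$ on which the address is uniformly distributed. Let the challenges be defined on another probability space with a filtration $(\mathcal{F}_j)$. Assume that
\begin{itemize}
\item $r_j$ is $\mathcal{F}_j$-measurable and is uniform conditionally on $\mathcal{F}_{j-1}$;
\item $z_j$ is jointly measurable and is $\mathcal{F}_{j-1}$-measurable for each agent;
\item $z^*$ is an arbitrary random message that does not depend on the agent.
\end{itemize}
Then $\E\,\nu(\text{agents who pass})\leq1/4+\sqrt{3/J}$.
\end{lemma}

\begin{proof}
A \emph{group of level $j$} is the set of agents with given $(b_{j+1},\ldots,b_J)$. Fix two agents in such a group and denote their messages by $z_i$ and $z_i'$. Suppose that both pass and $z_j\neq z_j'$. Since $z_J=z_J'$, there is $i\in\{j,\ldots,J-1\}$ with $z_i\neq z_i'$ and $z_{i+1}=z_{i+1}'$. The two agents share the digit $b_{i+1}$, so rule $i+1$ gives
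\[z_i\neq z_i',\qquad \hash(z_i,r_i)=\hash(z_i',r_i).\]
For each $i$, conditioning on $\mathcal{F}_{i-1}$ shows that this event has probability at most $3/q$. Therefore,
\begin{equation}\label{ineq:pair}
\mathbb{P}(\text{both agents pass and }z_j\neq z_j')\leq3J/q.
\end{equation}

For a group $\Gamma$ of level $j$, let $\nu_\Gamma\triangleq\nu(\cdot|\Gamma)$. Let $p_z$ be the $\nu_\Gamma$-measure of the agents who pass and have $z_j=z$. Denote by $z_\Gamma$ the first maximizer of $p_z$ in a fixed order, and put $\epsilon_\Gamma\triangleq\sum_{z\neq z_\Gamma}p_z$. Then
\[\sum_zp_z\sum_{z'\neq z}p_{z'}\geq\epsilon_\Gamma\sum_zp_z\geq\epsilon_\Gamma^2.\]
By~\eqref{ineq:pair} and Fubini's theorem, the left-hand side has expectation at most $3J/q$. Thus $\E\epsilon_\Gamma\leq\sqrt{3J/q}$.

Call an agent \emph{regular} if it passes and, for each $j$, its message $z_j$ equals $z_\Gamma$ for its group $\Gamma$ of level $j$. The expected measure of the agents who pass but are not regular is at most $J\sqrt{3J/q}\leq\sqrt{3/J}$.

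Now fix a realization. We prove by induction on the level that
\begin{equation}\label{ineq:regular}
\nu_\Gamma(\text{regular agents})\leq\av(z_\Gamma)/(q-1).
\end{equation}
The digit $b_j$ splits a group $\Gamma$ of level $j$ into two parts $\Gamma_0,\Gamma_1$ of equal measure. Let $\mu^0,\mu^1$ be the first two entries of $z_\Gamma$. It suffices to check that
\[\nu_{\Gamma_i}(\text{regular agents})\leq\mu^i/(q-1).\]
This is obvious if $\Gamma_i$ contains no regular agent. Otherwise, apply rule $j$ to such an agent. For $j=1$, it gives $\mu^i=q-1$. For $j\geq2$, it gives $\mu^i=\av(z_{\Gamma_i})$, and the induction hypothesis applies. This proves~\eqref{ineq:regular}.

The only group of level $J$ is $\Omega$. If a regular agent exists, rule $J$ gives $\av(z_\Omega)\leq(q-1)/4$. So the regular agents have measure at most $1/4$.
\end{proof}

\subsection{Realization by a control system}\label{subsect:realization}

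For $j\geq1$, split $[2-1/j,2-1/(j+1)]$ into three consecutive closed intervals $I_j^1,I_j^2,I_j^3$ of length
\[\Delta_j\triangleq\frac1{3j(j+1)}.\]
They serve for writing the message, checking rule $j$, and producing the challenge. Fix a nonnegative $C^\infty$ function with support in $(0,1)$ and integral one. For an interval $I$, let $\chi_I$ be its rescaling to $I$ with integral one. Put $\varrho_j\triangleq e^{-\sqrt j}$ and
\[\gamma_i\triangleq\sum_{j\equiv i\ (\mathrm{mod}\ 2)}\varrho_j\chi_{I_j^1}\quad(i=0,1),\qquad \gamma\triangleq\sum_{j\geq1}\varrho_j\chi_{I_j^3}.\]
These functions are $C^\infty$ on $[0,2]$, because $\varrho_j$ decays faster than every power of $j$.

A minor agent has coordinates $\theta\in\mathbb{R}^k$ and $a^0,a^1,\kappa\in\mathbb{R}$. Initially $\theta\in[0,1]^k$, and the other coordinates vanish. In both examples,
\begin{equation}\label{system:example}
\dot\theta=0,\qquad \dot a^i=\gamma_i(t)u_i,\qquad \dot\kappa=\chi_{[0,1]}(t)u_2,\qquad \dot y=\gamma(t)v,
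\end{equation}
where $u_0,u_1,u_2\in[-3,3]$ and $v\in[0,1]$. A bar denotes the mean over the minor agents. The number $\bar\kappa$ is constant on $[1,2]$; the crowd will use it to select a scale. The vector
\[o\triangleq(a^0,a^1,\bar a^0,\bar a^1,y)\]
is constant on each $I_j^2$, and we denote its value there by $o_j$. The coordinate $a^{j\bmod2}$ keeps the same value on $I_j^2$ and on $I_{j+1}^2$.

Let $\upsilon_1,\upsilon_2,\ldots$ be independent and uniform on $[0,1]$. We define $P_*$ as the law of the control that equals $\upsilon_j$ on $I_j^3$ and zero elsewhere.

Fix a scale $n$, put $J\triangleq kn$, and choose $q$ as above. The $l$-th binary digit of $\theta_i$ is $\lfloor2^l\theta_i\rfloor\bmod2$. Given an enumeration $(i_j,l_j)_{j=1}^J$ of $\{1,\ldots,k\}\times\{1,\ldots,n\}$, let $b_j(\theta)$ be the $l_j$-th digit of $\theta_{i_j}$. Under $m_*$, this address is uniform.

Choose a bijection $\iota$ from the messages to $\{0,q^{-4},\ldots,1-q^{-4}\}$, and put
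\[\mathsf{r}_j(y)\triangleq\lfloor qy/\varrho_j\rfloor\bmod q,\qquad \varepsilon_n\triangleq\varrho_J/(2q^4).\]
Notice that $\varepsilon_n\geq e^{-C\sqrt n}$. For $j\leq J$ and $b\in\{0,1\}$, let $L_j^b\subset\mathbb{R}^5$ consist of the vectors $o$ such that
\[a^{j\bmod2}=\varrho_j\iota(z_j),\qquad a^{(j-1)\bmod2}=\varrho_{j-1}\iota(z_{j-1})\]
for some messages that obey rule $j$ with $b_j=b$ and $r_{j-1}=\mathsf{r}_{j-1}(y)$. For $j=1$, the second equality is omitted. For $j=J$, the requirement $z_J=z^*$ is read as $a^{J\bmod2}=\bar a^{J\bmod2}$. We do not indicate the dependence of these objects on $n$.

\begin{lemma}\label{lm:realization}
For all sufficiently large $n$, the following holds.
\begin{itemize}
\item[(a)] If $8N\leq2^{kn}$, then, for arbitrary initial points in $\mathbb{Q}_k$, the $N$ agents can choose $u_0,u_1$ nonanticipatively so that $o_j\in L_j^{b_j(\theta)}$ for every agent, every $j\leq J$ and every $v\in\mathcal{V}$.
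\item[(b)] For every mean field strategy, the event
\[\dist\big(o_j,L_j^{b_j(\theta)}\big)\geq\varepsilon_n\quad\text{for some }j\leq J\]
has probability at least $2/3$ under $m_*\otimes\lambda\otimes P_*$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $y_j$ be the value of $y$ at the end of $I_j^3$; it is also the value on $I^2_{j+1}$. Put $r_j\triangleq\mathsf{r}_j(y_j)$.

(a) Apply Lemma~\ref{lm:complete} to the set of addresses of the agents. The challenges $r_1,\ldots,r_{j-1}$ are known at the beginning of $I_j^1$. On this interval, an agent moves $a^{j\bmod2}$ to $\varrho_j\iota(z_j)$ by a constant control. This is possible because the previous value is zero for $j\leq2$ and lies in $[0,\varrho_{j-2}]\subset[0,3\varrho_j]$ for $j\geq3$. All agents have the same $z_J$, so the condition on the mean holds.

(b) Let $z_j$ be the message for which $\varrho_j\iota(z_j)$ is nearest to the value of $a^{j\bmod2}$ on $I_j^2$, with ties broken in a fixed order. Define $z^*$ in the same way from $\bar a^{J\bmod2}$ on $I_J^2$. Let $\mathcal{F}_j$ be generated by $\upsilon_1,\ldots,\upsilon_j$. By nonanticipativity, $z_j$ is $\mathcal{F}_{j-1}$-measurable. Since $y_j=y_{j-1}+\varrho_j\upsilon_j$, the number $qy_j/\varrho_j$ is conditionally uniform modulo $q$. Thus Lemma~\ref{lm:sound} applies with $\nu=m_*\otimes\lambda$.

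With probability at least $1-2J/q$, all numbers $qy_j/\varrho_j$, $j\leq J$, are at distance at least $1/q$ from $\mathbb{Z}$. Suppose that this is so and that $o_j$ is at distance less than $\varepsilon_n$ from a point of $L_j^{b_j(\theta)}$. Then that point and $o_j$ encode the same messages and the same challenge, so the agent obeys rule $j$. Hence the event in (b) has probability at least $3/4-\sqrt{3/J}-2J/q$. This exceeds $2/3$ for large $n$.
\end{proof}

\section{Proof of the lower bounds}\label{sect:examples}

Throughout this section, $n_0$ is a sufficiently large integer that depends only on $k$.

\subsection{The linear-quadratic example}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
At scale $n$, the finest digits are read first:
\[l_j\triangleq n-\lfloor(j-1)/k\rfloor,\qquad i_j\equiv j\pmod k.\]
With this order, the digits that are cheapest to misreport are checked for the longest time. Put
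\begin{equation}\label{intro:eta}
c_0\triangleq\frac12\inf_{j\geq1}\frac{\Delta_j}{3}\cdot\frac{4^{\lfloor(j-1)/k\rfloor}}{(24j^2)^2}\in(0,1/2),\qquad \eta_n\triangleq c_04^{-n}.
\end{equation}
Let $p\triangleq(t,\theta,o)$, and let $\mathbb{B}$ be a compact box that contains all values of $p$ along motions starting from $\mathbb{Q}_k$. Denote by $K_n$ the closure of the set
\[\big\{(t,\theta,o)\in\mathbb{B}:\ o\in L_j^{b_j(\theta)}\text{ whenever }j\leq kn\text{ and }t\in I_j^2\big\}.\]
The set
\[K\triangleq\big(\mathbb{B}\times\{(0,0)\}\big)\cup\bigcup_{n\geq n_0}\big(K_n\times\{(1/n,\eta_n)\}\big)\]
is compact. We take $U\triangleq[-3,3]^3\times K$ and write $u=(u_0,u_1,u_2,\hat p,\hat\kappa,\hat\eta)$. Choose a $C^\infty$ function $\chi:[0,2]\to[0,1]$ that vanishes on $[0,1]$ and equals one on $[7/6,2]$. The latter interval contains every $I_j^2$. The dynamics is~\eqref{system:example}, and the running loss is $\chi(t)\ell$, where
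\[\ell\triangleq|p-\hat p|^2+(\bar\kappa-\hat\kappa)^2-\hat\eta.\]
This system has the required form.

\emph{Finite crowd.} Let $n$ be the least integer with $n\geq n_0$ and $2^{kn}\geq8N$. Then $4^{-n}\geq cN^{-2/k}$. Let every agent use $u_2=1/n$ and the controls from Lemma~\ref{lm:realization}(a). Then $p(t)\in K_n$ for all $t$, so the agent may take $(\hat p,\hat\kappa,\hat\eta)=(p(t),1/n,\eta_n)$. For every $v$, this gives $\ell=-\eta_n$ on $[1,2]$. Hence
\[\Val^N_{P_*}(\mathbf{x})\geq\Val^N(\mathbf{x})\geq\tfrac56\eta_n\geq cN^{-2/k}.\]

\emph{Mean field crowd.} The choice $u_0=u_1=u_2=0$, $(\hat p,\hat\kappa,\hat\eta)=(p(t),0,0)$ gives zero loss. So $0\leq\Val(m_*)\leq\Val_{P_*}(m_*)$. It remains to show that every mean field strategy has a nonnegative expected loss under $P_*$. Since $v=0$ on $[0,1]$ under $P_*$, the value of $\bar\kappa$ on $[1,2]$ is not random.

If $\bar\kappa\leq0$, then $\ell\geq\hat\kappa^2-\hat\eta\geq0$, and we are done. Let $\bar\kappa>0$. Choose $n\geq n_0$ so that $1/n$ is a nearest point to $\bar\kappa$ in $\{0\}\cup\{1/n':n'\geq n_0\}$. Consider a control with $\hat\kappa=1/n'\neq1/n$, where $n'=\infty$ is allowed, and put $n_*\triangleq\min\{n,n'\}$. Then
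\[|\bar\kappa-\hat\kappa|\geq\frac12\Big|\frac1n-\frac1{n'}\Big|\geq\frac1{4n_*^2},\qquad \ell\geq\frac1{16n_*^4}-4^{-n_*}\geq2^{-n_*}\geq2^{-n}.\]
Therefore, for every $u\in U$ and $t\in[1,2]$,
\begin{equation}\label{ineq:loss}
\ell\geq\min\{\dist^2(p,K_n),2^{-n}\}-\eta_n.
\end{equation}
The right-hand side does not depend on $u$, so this bound also holds for relaxed controls.

Call $\theta$ \emph{good} if $\dist(2^{l_j}\theta_{i_j},\mathbb{Z})\geq1/(24j^2)$ for all $j\leq J$. The other points have $m_*$-measure at most $\sum_j1/(12j^2)<1/6$. By Lemma~\ref{lm:realization}(b), with probability at least $1/2$, the point $\theta$ is good and there is $j\leq J$ with $\dist(o_j,L_j^{b_j(\theta)})\geq\varepsilon_n$. In this case, for $t$ in the middle third of $I_j^2$,
\[\dist(p(t),K_n)\geq\min\Big\{\frac{\Delta_j}3,\ \frac{2^{-l_j}}{24j^2},\ \varepsilon_n\Big\}.\]
Indeed, any point closer to $p(t)$ has its time in $I_j^2$, has the same digit $b_j$, and has its last component outside $L_j^{b_j(\theta)}$. Consequently,
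\[\int_0^2\chi(t)\min\{\dist^2(p(t),K_n),2^{-n}\}dt\geq\frac{\Delta_j}3\min\Big\{\frac{\Delta_j^2}9,\ \frac{4^{-l_j}}{(24j^2)^2},\ \varepsilon_n^2,\ 2^{-n}\Big\}\geq2\eta_n.\]
For the second entry of the minimum, the last inequality follows from~\eqref{intro:eta}. For the other entries, it holds for $n\geq n_0$ because $\Delta_j\geq cn^{-2}$ and $\varepsilon_n\geq e^{-C\sqrt n}$. By~\eqref{ineq:loss}, the expected loss is at least $\frac12\cdot2\eta_n-\eta_n\int_0^2\chi(t)dt\geq0$.
\end{proof}

\begin{remark}
The strategy of the finite crowd does not use the fact that the agents have equal weights. So, in this example, $\Val(m)\geq\Val(m_*)+cN^{-2/k}$ for every probability $m$ on $\mathbb{Q}_k$ supported on at most $N$ points. In particular, positive cubature formulas of high order do not improve the rate.
\end{remark}

\subsection{The control-affine example}

In the previous example, the digits of $\theta$ were read through the shape of $K$. Now the agents report them, and the reports are checked by smooth functions.

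\begin{proof}[Proof of Theorem~\ref{th:smooth}]
We add to~\eqref{system:example} two coordinates with
\[\dot w^i=\gamma_i(t)u_{3+i},\qquad w^i(0)=0,\qquad i=0,1,\]
and take $U\triangleq[-3,3]^5$. Put $\tau_j\triangleq w^{j\bmod2}/\varrho_j$. This quantity keeps the same value on $I_j^2$ and $I_{j+1}^2$, and an agent can give it any value in $[0,1]$.

At scale $n$, the coordinates of $\theta$ are now read one after another, each from the finest digit to the coarsest. That is, $j=(i_j-1)n+(n+1-l_j)$. Let
\[M_j\triangleq\big\{(\tau,o)\in\mathbb{R}^6:\ o\in L_j^{\lfloor2\tau\rfloor\bmod2}\big\}.\]
Mollify the indicator of $\{\dist(\cdot,M_j)\geq\varepsilon_n/2\}$ at scale $\varepsilon_n/4$. This gives a function $\Phi_j:\mathbb{R}^6\to[0,1]$ that vanishes on $M_j$ and equals one at distance at least $\varepsilon_n$ from $M_j$. Its derivatives of order $l$ are bounded by $C_l\varepsilon_n^{-l}$. Put
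\[\Lambda_j\triangleq\Phi_j(\tau_j,o)+\mathbf{1}_{\{l_j<n\}}\sin^2\big(\pi(\tau_{j-1}-2\tau_j)\big)+\mathbf{1}_{\{l_j=1\}}\sin^2\big(\pi(\tau_j-\theta_{i_j})\big),\]
\[\zeta_n\triangleq4^{-n}J^{-4},\qquad \ell_n\triangleq\sum_{j=1}^J\chi_{I_j^2}(t)\Lambda_j-\frac{\zeta_n}2\chi_{[1,2]}(t).\]
Choose a nonnegative $C^\infty$ function $\varpi$ with support in $(-1,1)$ and $\varpi(0)=1$. The running loss is
\[\ell\triangleq\sum_{n\geq n_0}e^{-n^{2/3}}\varpi\big(8n^2(\bar\kappa-1/n)\big)\ell_n.\]
It does not depend on the controls and vanishes for $t\leq1$. The derivatives of order $l$ of the $n$-th term are bounded by $C_l\exp(-n^{2/3}+C(l+1)\sqrt n)$. Hence $\ell$ is a $C^\infty$ function of $(t,x,\bar x,y)$ with bounded derivatives. The factors containing $\varpi$ have disjoint supports and vanish at $\bar\kappa=0$.

\emph{Finite crowd.} Choose $n$ and $u_0,u_1,u_2$ as in the proof of Theorem~\ref{th:lower}. In round $j$, let $\tau_j$ be the fractional part of $2^{l_j-1}\theta_{i_j}$. Then $\lfloor2\tau_j\rfloor=b_j(\theta)$, and $\Lambda_j=0$ on $I_j^2$. For every $v$, the payoff equals
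\[\tfrac12e^{-n^{2/3}}\zeta_n\geq cN^{-2/k}\exp\big(-C(\ln N)^{2/3}\big).\]

\emph{Mean field crowd.} The control $u=0$ gives zero loss. Under $P_*$, the value of $\bar\kappa$ on $[1,2]$ is not random. So it suffices to prove that $\E\int_0^2\ell_n\,dt\geq0$ for every $n\geq n_0$ and every mean field strategy. Below, $\Lambda_j$ and $\tau_j$ denote the values on $I_j^2$. We have to show that $\E\sum_j\Lambda_j\geq\zeta_n/2$.

Call $\theta$ \emph{good} if $\dist(2^{l_j}\theta_{i_j},\mathbb{Z})>2J^{-2}$ for all $j\leq J$. The other points have measure at most $4/J\leq1/6$. Suppose that $\theta$ is good and $\sum_j\Lambda_j<\zeta_n$. Since $|\sin\pi t|\geq2\dist(t,\mathbb{Z})$, each of the differences $\tau_{j-1}-2\tau_j$ and $\tau_j-\theta_{i_j}$ that occurs in $\Lambda_j$ is within $2^{-n-1}J^{-2}$ of an integer. Induction on $l_j$, starting from $l_j=1$, gives
\[\dist\big(\tau_j-2^{l_j-1}\theta_{i_j},\mathbb{Z}\big)\leq(2^{l_j}-1)2^{-n-1}J^{-2}\leq\tfrac12J^{-2}.\]
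Since $\Phi_j(\tau_j,o_j)<1$, there is $(\tau',o')\in M_j$ at distance less than $\varepsilon_n\leq\frac12J^{-2}$ from $(\tau_j,o_j)$. Modulo $2$, the number $2\tau'$ is within $2J^{-2}$ of $2^{l_j}\theta_{i_j}$. As $\theta$ is good, $\lfloor2\tau'\rfloor\bmod2=b_j(\theta)$. Thus $\dist(o_j,L_j^{b_j(\theta)})<\varepsilon_n$ for every $j\leq J$.

By Lemma~\ref{lm:realization}(b), the inequality $\sum_j\Lambda_j<\zeta_n$ therefore has probability at most $1/6+1/3=1/2$. This gives $\E\sum_j\Lambda_j\geq\zeta_n/2$.
\end{proof}

\section*{Appendix A. Transport cost of an empirical measure}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

Let $\mathcal{N}(\mathcal{G},t)$ be the covering number of a class of functions $\mathcal{G}$ in the uniform norm. We use two known facts.
\begin{itemize}
\item If $\mathcal{G}$ consists of uniformly bounded and uniformly Lipschitz concave functions on a $k$-dimensional cube, then $\ln\mathcal{N}(\mathcal{G},t)\leq Ct^{-k/2}$~\cite{Bronshtein}.
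\item If $\mathcal{G}$ is a totally bounded class of continuous functions bounded by $B$, and $\mathbf{X}$ is an independent sample of size $N$ from $m_0$, then Dudley's entropy bound~\cite[Chapter~5]{Wainwright} gives
\[\E\sup_{\psi\in\mathcal{G}}\Big|\int\psi\,d(m_{\mathbf{X}}-m_0)\Big|\leq C\inf_{0<\epsilon\leq B}\Big(\epsilon+N^{-1/2}\int_\epsilon^B\sqrt{\ln(2\mathcal{N}(\mathcal{G},t))}\,dt\Big).\]
\end{itemize}

\begin{proposition}\label{A:prop}
If $m_0$ and $\mathbf{X}$ are as in Theorem~\ref{th:upper}, then $\E\mathbf{D}(m_{\mathbf{X}},m_0)\leq C\mathscr{R}_k(N)$.
\end{proposition}

\begin{proof}
Choose a $k$-dimensional cube that contains the support of $m_0$, and let it lie in the ball $\{|x|\leq R\}$. Write $m_{\mathbf{X}}=\sum_iw_i\delta_{x_i}$ with distinct points $x_i$. For vectors $p_i$ with $|p_i|\leq1$, put
\[c_p(x_i,x)\triangleq p_i\cdot(x-x_i)+|x-x_i|^2.\]
The integral $\int c_p\,d\pi$ is continuous and affine in each of $p$ and $\pi$, and both range over convex compact sets. By the minimax theorem,
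\[\mathbf{D}(m_{\mathbf{X}},m_0)=\min_\pi\max_p\int c_p\,d\pi=\max_p\min_\pi\int c_p\,d\pi.\]
By the Kantorovich duality,
\[\min_\pi\int c_p\,d\pi=\sup_{\phi}\Big(\sum_iw_i\phi_i+\int\psi\,dm_0\Big),\qquad \psi(x)\triangleq\min_i\big(c_p(x_i,x)-\phi_i\big),\]
where $\phi$ ranges over tuples of real numbers. Since $\psi(x_i)\leq-\phi_i$, the expression under the supremum is at most $\int\psi\,d(m_0-m_{\mathbf{X}})$.

The function $\psi(x)-|x|^2$ is a minimum of affine functions with slopes bounded by $1+2R$. So it is concave and $(1+2R)$-Lipschitz. After subtracting a constant, which does not change the last integral, it is also uniformly bounded on the cube. The two facts above give
\[\E\mathbf{D}(m_{\mathbf{X}},m_0)\leq C\inf_{0<\epsilon\leq1}\Big(\epsilon+N^{-1/2}+N^{-1/2}\int_\epsilon^1t^{-k/4}dt\Big).\]
It remains to take $\epsilon=N^{-1/2}$ for $k\leq4$ and $\epsilon=N^{-2/k}$ for $k\geq5$.
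\end{proof}

\end{document}
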